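# A lower bound for smooth backfitting in Hilbertian varying coefficient models

Claude

*Autonomous unpublished manuscript*

We study local constant smooth backfitting for varying coefficient models in which a predictor may be both a multiplier and the argument of a coefficient function. The algorithm has been asserted to converge geometrically, with a factor that does not depend on the sample size $n$. We show that this fails when two predictors modify each other's coefficients, even if they are independent and uniform. We assume bandwidths of order $n^{-1/5}$, smooth components, and a bounded smooth design whose law is equivalent to the product of its marginals. For all regression maps outside a proper affine subspace, the numerical error then remains at least of the order of the estimation error for order $n^{2/5}$ sweeps. We determine its exact limiting profile, and prove the same lower bound for every order of updating from a generic warm start. The asymptotic bias can drift on the same time scale, and the published equation for it generally has no solution. We derive the correct bias and give a finite-dimensional correction that restores geometric convergence. Without the equivalence condition, the rate of the estimator itself can be arbitrarily close to $n^{-1/5}$.

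Keywords and phrases: Hilbertian response, Varying coefficient model, Smooth backfitting, Lower bound, Spectral perturbation.

## 1. INTRODUCTION

Smooth backfitting estimates a structured regression function by solving a system of integral equations one component at a time. Mammen et al. (1999) introduced it for additive models and proved that the iteration converges geometrically, with a factor bounded away from one as $n$ grows. Lee et al. (2012a) proved the same for varying coefficient models with separate multipliers and smoothing variables. Jeon and Park (2020) treated Hilbertian responses, and Hiabu et al. (2022) gave a projection treatment of the local linear version. In these settings, order $\log n$ sweeps make the numerical error negligible.

Lee et al. (2012b) allowed a predictor to play both roles, as in
$$
\mathrm E(Y\mid X)=X_2f_1(X_1)+X_1f_2(X_2). \tag{1.1}
$$
Their estimator optimizes over components that satisfy identifying constraints. Lee, Park, Hong and Kim (2022), cited below as LPHK, studied this class of models for Hilbertian responses. They iterate without constraints and normalize afterwards. Their Theorem 1 asserts geometric convergence with an absolute factor, and their Theorem 3 gives the asymptotic bias.

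In this paper we determine how fast that algorithm can converge. Adding $(x_1,-x_2)$ to $(f_1,f_2)$ does not change (1.1). It does change the smoothed least squares criterion, because the arguments are smoothed and the multipliers are not. For bandwidths of order $h$ the change is of order $h^2$, and the algorithm needs order $h^{-2}$ sweeps to resolve it. The slow direction is invisible in the population model, so one might expect it to be harmless. We prove that it affects the fitted regression map at the order of the estimation error.

Consequently, Theorems 1 and 3 of LPHK are false for (1.1) with independent uniform predictors, although all their assumptions hold. We replace the contraction bound and the bias formula by sharp statements. We also show that their condition (A0) cannot be dropped even for estimating the regression map, and that the threshold in their Theorem B.1 cannot be relaxed. Their numerical studies use no predictor in both roles.

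Some of our ideas have precedents. Buja et al. (1989) studied exact concurvity in ordinary backfitting and proposed fitting a low-dimensional part jointly. Lee et al. (2007) analyzed the slowdown of subspace correction for nearly singular systems, and our correction step is their device of adding the near-null space as a block. Zou and Ding (2024) gave a lower bound and a multigrid remedy for backfitting in additive Gaussian process regression. The spectral perturbation method is classical (Kato, 1976). What we add is the source of near singularity in these models, its exact size, and its statistical effect.

Section 2 describes the model and the algorithms, Section 3 states the theory, and Section 4 works out (1.1). The proofs are in Appendices A and B.

## 2. METHODOLOGY

### 2.1 Some terminologies

The response $Y$ takes values in a separable real Hilbert space $\mathbb H$, whose operations we write in the ordinary way. We fix a unit vector $\mathbf e_0\in\mathbb H$.

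Among the predictors $X=(X_1,\dots,X_d)$, the first $d_0\ge2$ take values in $[0,1]$. For $j\le d_0$, let $I_j\subset\{1,\dots,d\}\setminus\{j\}$ be nonempty and put $Z_j=(X_k:k\in I_j)$. At most one predictor is constant. If there is one, it equals $1$ and its index is denoted by $o$.

Let $\mathcal G=\prod_{j\le d_0}L_2([0,1];\mathbb R^{|I_j|})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An operator on $\mathcal G$ acts on $\mathbb H$-valued tuples coordinatewise, with the same norm. We use the same symbols for operators and subspaces and for their $\mathbb H$-valued extensions. Dimensions, compactness and spectra always refer to the scalar versions.

The norm of $L_2(P_X)$ is $\|\cdot\|_2$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the number of iterations.

### 2.2 The model

Write $(Sg)(x)=\sum_{j\le d_0}z_j^\top g_j(x_j)$, where $g_j=(g_{j,k}:k\in I_j)$. We observe $n$ independent copies of $(X,Y)$, with
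$$
Y=m(X)+\varepsilon,\qquad m=Sf,\qquad \mathrm E(\varepsilon\mid X)=0 .
$$
With $p_j$ and $p_{jl}$ the marginal densities, define
$$
M_{jj}(x)=\mathrm E(Z_jZ_j^\top\mid X_j=x)p_j(x),\qquad
M_{jl}(x,y)=\mathrm E(Z_jZ_l^\top\mid X_j=x,X_l=y)p_{jl}(x,y).
$$
Put $h=n^{-1/5}$. We use the following conditions.

**(C0)** $P_X$ and the product of its marginals are mutually absolutely continuous.

**(C1)** $X$ is bounded, and $(X_1,\dots,X_{d_0})$ has a bounded density.

**(C2)** All $M_{jj}$ and $M_{jl}$ are continuously differentiable, and $M_{jj}$ is positive definite on $[0,1]$.

**(C3)** Each $f_j$ is twice continuously differentiable, and each $\mathrm E(\|\varepsilon\|_{\mathbb H}^2\mid X_j)$, $j\le d_0$, is bounded.

**(C4)** The bandwidths satisfy $h_j/h\to c_j\in(0,\infty)$. The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

Condition (C0) is the qualitative part of (A0) in LPHK.

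Let $N=\{u\in\mathcal G:Su=0\ P_X\text{-a.s.}\}$, and let $N_0$ consist of the constant tuples in $N$. Put $s=\dim(N/N_0)$. We call $\{j,k\}$ a *reciprocal pair* if $k\in I_j$ and $j\in I_k$.

**Proposition 1.** *Under (C0)–(C2), all elements of $N$ are affine. A basis of $N/N_0$ is given by the following tuples, whose unlisted entries are zero:*

*(a) $u_{j,k}(x_j)=x_j$ and $u_{k,j}(x_k)=-x_k$, for each reciprocal pair;*

*(b) $u_{j,o}(x_j)=x_j$ and $u_{l,j}=-1$, for each $j$ with $o\in I_j$ and $j\in I_l$ for some $l$, one such $l$ being fixed.*

The full model without a constant predictor thus has $s=\binom{d_0}2$. Type (b) occurs already in $f_1(X_1)+X_1f_2(X_2)$.

### 2.3 Estimation of the model

Let $K_h=h^{-1}K(\cdot/h)$ and $k_j(x,v)=K_{h_j}(x-v)/\int_0^1K_{h_j}(w-v)\,dw$. The estimator $\hat f$ minimizes
$$
\int_{[0,1]^{d_0}}\frac1n\sum_{i=1}^n\Big\|Y_i-\sum_jZ_{ij}^\top g_j(x_j)\Big\|_{\mathbb H}^2\prod_jk_j(x_j,X_{ij})\,dx, \tag{2.1}
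$$
and $\hat m=S\hat f$. For responses $W_i$, define
$$
\begin{aligned}
\hat y[W]_j(x)&=n^{-1}\textstyle\sum_iZ_{ij}k_j(x,X_{ij})W_i,\\
\hat M_{jj}(x)&=n^{-1}\textstyle\sum_iZ_{ij}Z_{ij}^\top k_j(x,X_{ij}),\\
\hat M_{jl}(x,y)&=n^{-1}\textstyle\sum_iZ_{ij}Z_{il}^\top k_j(x,X_{ij})k_l(y,X_{il}).
\end{aligned}
$$
Put
$$
(\hat Dg)_j=\hat M_{jj}g_j,\qquad (\hat Lg)_j=\sum_{l<j}\int_0^1\hat M_{jl}(\cdot,y)g_l(y)\,dy,\qquad \hat B=\hat D+\hat L,\qquad \hat A=\hat B+\hat L^* .
$$
The quadratic part of (2.1) is $\hat q(g)=\langle g,\hat Ag\rangle\ge0$. Its minimizers are the solutions of
$$
\hat A\hat f=\hat y[Y], \tag{2.2}
$$
which is equation (2.12) of LPHK.

### 2.4 Backfitting algorithms

An *update* minimizes (2.1) over one $g_j$ with the others fixed. A *sweep* updates $j=1,\dots,d_0$ in turn. The algorithm (2.15) of LPHK is therefore
$$
\hat B\hat f^{[r]}=\hat y[Y]-\hat L^*\hat f^{[r-1]},\qquad \hat m^{[r]}=S\hat f^{[r]}. \tag{2.3}
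$$
Each sweep multiplies the error by $\hat T=I-\hat B^{-1}\hat A=-\hat B^{-1}\hat L^*$. We assume that $\hat f^{[0]}$ converges in probability, in $\|\cdot\|$, to a fixed tuple $f^{[0]}$. This covers the usual zero start.

Under (C0) we also consider a *corrected algorithm*, with iterates $\tilde f^{[r]}$. After each sweep, it minimizes (2.1) over all additions of an element of $N$. By Proposition 1, this means solving one real $s\times s$ linear system with an $\mathbb H$-valued right-hand side.

## 3. THEORY

### 3.1 Operators on the null space

Define $D,L,B,A,T$ as above, with $M$ in place of $\hat M$. Then $\langle g,Ag\rangle=\|Sg\|_2^2$ and $N=\ker A$. Under (C1) and (C2), $N$ is a finite-dimensional space of $C^1$ tuples (Lemma A.1).

With $\mu_2=\int t^2K(t)\,dt$, define for $C^1$ tuples
$$
\mathcal E(u,g)=\mu_2\sum_jc_j^2\int_0^1\langle u_j',M_{jj}g_j'\rangle\,dx,\qquad |u|=\mathcal E(u,u)^{1/2},
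$$
$$
(Rg)_j(x)=\mu_2\Big\{c_j^2M_{jj}'(x)g_j'(x)+\sum_{l\ne j}c_l^2\int_0^1\partial_yM_{jl}(x,y)g_l'(y)\,dy\Big\}.
$$
The form $\mathcal E$ is an inner product on $N/N_0$. Hence $m$ has a representation $f^*\in f+N$, unique modulo $N_0$, such that $\mathcal E(u,f^*)=0$ for all $u\in N$.

Since $B+B^*=A+D$, we have $\langle u,Bu\rangle=\langle u,Du\rangle/2$ on $N$. We may therefore define $\Pi g\in N$ and $\Gamma g\in N$ by
$$
\langle u,B\Pi g\rangle=\langle u,Bg\rangle,\qquad \langle u,B\Gamma g\rangle=\mathcal E(u,g),\qquad u\in N. \tag{3.1}
$$
The map $\Gamma$ vanishes on $N_0$, so it acts on $N/N_0$. Finally, put
$$
a=\Pi(f^{[0]}-f^*),\qquad f(t)=f^*+e^{-t\Gamma}a,\qquad f(\infty)=f^*.
$$
Every $f(t)$ represents the same map $m$.

### 3.2 Existence of estimator and speed of algorithm

**Theorem 1.** *Assume (C1)–(C4). There is $\gamma<1$ such that, with probability tending to one, the following hold.*

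*(i) Equation (2.2) has a solution, which is unique modulo $N_0$.*

*(ii) On $\mathcal G/N_0$, the operator $\hat T$ has exactly $s$ eigenvalues of modulus greater than $\gamma$, counted with multiplicity. They are*
$$
1-n^{-2/5}\{\zeta_i+o_p(1)\},\qquad 1\le i\le s,
$$
*where $\zeta_1,\dots,\zeta_s$ are the eigenvalues of $\Gamma$ on $N/N_0$. All $\zeta_i$ have positive real parts.*

The next theorem shows that these eigenvalues govern the fitted map. Let $F$ be the distribution function of $K$, and define
$$
\beta(y)=\frac{\int_0^\infty(t-y)K(y-t)F(t)^{-1}dt}{\int_0^\infty K(y-t)F(t)^{-1}dt},\qquad y\ge0 .
$$
This function is continuous, is positive at $0$, and vanishes on $[2,\infty)$. Under (C0), a norm on $N/N_0$ is given by
$$
|u|_\partial^2=\int_0^2\beta^2\cdot\sum_jc_j^3\big\langle u_j',\{M_{jj}(0)+M_{jj}(1)\}u_j'\big\rangle .
$$

**Theorem 2.** *Assume (C0)–(C4) and $s\ge1$.*

*(i) For each $f^{[0]}$, the maps $m$ for which $a\in N_0$ lie in a proper affine subspace of the model.*

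*(ii) If $a\notin N_0$, then with probability tending to one, for all $r\ge C\log n$,*
$$
c\,n^{-3/10}e^{-Crn^{-2/5}}\le\|\hat m^{[r]}-\hat m\|_2\le Cn^{-3/10}e^{-crn^{-2/5}}. \tag{3.2}
$$
*Moreover, uniformly over these $r$,*
$$
n^{3/10}\|\hat m^{[r]}-\hat m\|_2=\big|\exp(-rn^{-2/5}\Gamma)a\big|_\partial+o_p(1).
$$

Under these conditions $\|\hat m-m\|_2=O_p(n^{-3/10})$, by Theorem 5 below. For $r\ge C\log n$, the numerical error is of smaller order than $n^{-3/10}$ if and only if $r/n^{2/5}\to\infty$.

The lower bound in (3.2) contradicts Theorem 1 of LPHK. The gap in that proof lies in their definition (3.4). It assigns to $Sg$ the map $z_j^\top(\hat D^{-1}\hat Ag)_j(x_j)$, which depends on the representation $g$ when $s\ge1$.

Random or greedy updating does not remove the obstruction, even if one starts at the true components.

**Theorem 3.** *Assume (C0)–(C4). Let $f$ be a representation of $m$ with $f-f^*\notin N_0$, and suppose $\|g^{(0)}-f\|=o_p(h)$. Let $g^{(\ell)}$ be the result of $\ell$ updates. With probability tending to one, simultaneously for all orders of updating,*
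$$
\|Sg^{(\ell)}-\hat m\|_2\ge c\,n^{-3/10}
$$
*for every $\ell\le c\,n^{2/5}$ by which each component has been updated at least once.*

The corrected algorithm moves several components at once, and it escapes this bound.

**Theorem 4.** *Assume (C0)–(C4). There is $\gamma<1$ such that, with probability tending to one, for all starting values and all $r\ge1$,*
$$
\|S\tilde f^{[r]}-\hat m\|_2\le C\gamma^r\|\tilde f^{[0]}-\hat f\| .
$$

### 3.3 Rates of convergence of backfitting estimators

Let $\|\cdot\|_{2,\mathrm{int}}$ be the $L_2(P_X)$ norm restricted to $x_1,\dots,x_{d_0}\in[1/4,3/4]$.

**Theorem 5.** *(i) Under (C1)–(C4), $\|\hat m-m\|_2=o_p(n^{-1/5})$. If (C0) also holds, then $\|\hat m-m\|_2=O_p(n^{-3/10})$ and $\|\hat m-m\|_{2,\mathrm{int}}=O_p(n^{-2/5})$.*

*(ii) For every $\eta\in(0,1)$ there is a model satisfying (C1)–(C3), with affine true components and independent uniform smoothing variables, such that under (C4), with probability tending to one,*
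$$
\|\hat m-m\|_{2,\mathrm{int}}\ge c\,n^{-(1+\eta)/5}.
$$

Thus (C0) does more than identify the components. Without it, the estimator can approach a representation $f^*$ that is rougher than the true one, and it inherits the bias of that representation.

### 3.4 Asymptotic bias of backfitting estimators

The bias equation (3.11) of LPHK reads $A\xi=Rf$. Lemma A.1 shows that
$$
\langle u,Rg\rangle=-\mathcal E(u,g),\qquad u\in N. \tag{3.3}
$$
Their equation is therefore solvable if and only if $f-f^*\in N_0$. By (3.1) and (3.3), the modified system
$$
A\xi=Rg+B\Gamma g,\qquad \Pi\xi=0 \tag{3.4}
$$
always has a unique solution. It is continuous, and we denote it by $\Xi g$. Let $\nu=\hat D^{-1}\hat y[\varepsilon]$ be the usual stochastic term.

**Theorem 6.** *Assume (C0)–(C4). Let $r/\log n\to\infty$ and $rn^{-2/5}\to t\in[0,\infty]$. For each $x$ in the support of $X$ with $x_1,\dots,x_{d_0}\in(0,1)$,*
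$$
\hat m^{[r]}(x)-m(x)=(S\nu)(x)+n^{-2/5}\theta(x,t)+o_p(n^{-2/5}),
$$
*where*
$$
\theta(x,t)=\sum_jz_j^\top\Big\{\tfrac12\mu_2c_j^2f_j''(x_j)+(\Xi f(t))_j(x_j)\Big\}.
$$
*The expansion holds for $\hat m$ with $t=\infty$.*

The stochastic term does not depend on $r$. Whenever $n^{2/5}(S\nu)(x)$ has a limit law, the normalized error has that law shifted by $\theta(x,t)$.

## 4. AN EXAMPLE

Consider (1.1) with independent predictors that have positive $C^1$ densities. Put
$$
\sigma_j=\mathrm EX_j^2,\qquad \lambda_j=\mu_2c_j^2/\sigma_j,\qquad \lambda=\lambda_1+\lambda_2 .
$$
Then $M_{11}=\sigma_2p_1$, $M_{22}=\sigma_1p_2$ and $M_{12}(x,y)=xyp_1(x)p_2(y)$. The space $N$ is spanned by $u=(x_1,-x_2)$. Substitution gives
$$
Tg=\Pi g=-\sigma_2^{-1}\mathrm E\{X_2g_2(X_2)\}\,u,\qquad
\Gamma g=\{\lambda_1\mathrm Eg_1'(X_1)-\lambda_2\mathrm Eg_2'(X_2)\}\,u .
$$
The population algorithm thus finds $m$ in one sweep, whereas the sample algorithm has the eigenvalue $1-\{\lambda+o_p(1)\}n^{-2/5}$.

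Since $T=\Pi$, we have $\Xi=(I-\Pi)B^{-1}R$. Solving the triangular system yields
$$
(S\Xi g)(x)=\mu_2c_1^2x_2\frac{p_1'g_1'}{p_1}(x_1)+\mu_2c_2^2x_1\frac{p_2'g_2'}{p_2}(x_2)+\lambda_1x_1x_2\,\mathrm Eg_1'(X_1).
$$

Now let $X_1$ be uniform and let the errors be Gaussian and independent of $X$. Take
$$
f_1=P\,\mathbf e_0,\qquad P(x)=20x^3-30x^2+12x-1,\qquad f_2=0 .
$$
These components satisfy the constraints (2.5) of LPHK with unit weights, and their conditions (A0)–(A9) hold. Since $\mathrm EP'(X_1)=2$, we have $f^*=f-(2\lambda_1/\lambda)u\mathbf e_0$, so their bias equation has no solution.

For the zero start, $a=(2\lambda_1/\lambda)u\mathbf e_0\notin N_0$, so (3.2) applies. With $b(t)=2\lambda_1(1-e^{-\lambda t})/\lambda$,
$$
\theta(x,t)=\Big[\tfrac12\mu_2c_1^2x_2P''(x_1)+\lambda_1\{2-b(t)\}x_1x_2+\mu_2c_2^2b(t)\,x_1\frac{p_2'(x_2)}{p_2(x_2)}\Big]\mathbf e_0. \tag{4.1}
$$
If $X_2$ is also uniform and $c_1=c_2=1$, this gives
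$$
n^{2/5}\{\hat m^{[r]}(x)-\hat m(x)\}\ \xrightarrow{\ p\ }\ 3\mu_2e^{-6\mu_2t}x_1x_2\,\mathbf e_0 .
$$
So the slow convergence is also visible at every interior point.

If instead $p_2(x)\propto\exp(x^3)$, the last term of (4.1) is quadratic in $x_2$. The estimator of the zero component $f_2$ then has a first-order bias that no affine normalization removes.

## 5. A CONCLUDING REMARK

Our results concern the unconstrained local constant method. They do not cover the constrained estimator of Lee et al. (2012b). The local linear criterion is exactly invariant under affine null tuples, so under (C0) the mechanism studied here is absent from it.

For the local constant method, $f^*$ depends on the ratios of the bandwidths. As (4.1) shows, the bias of $\hat m$ need not be linear in $h_1^2,\dots,h_{d_0}^2$. Plug-in bandwidth selectors for these models would have to take this into account.

## APPENDIX A. PROOF OF THEOREMS

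Convergence of random quantities is in probability. Inequalities involving them hold on events whose probabilities tend to one. Conditions (C1)–(C4) are assumed from Section A.2 on.

### A.1 Proof of Proposition 1

By (C0), we may compute $N$ under the product measure. Let $u\in N$ and put $\bar u_{j,k}=u_{j,k}-\mathrm Eu_{j,k}(X_j)$, with absent terms set to zero. For nonconstant $X_j$ and $X_k$, the $\{j,k\}$ term in the Hoeffding decomposition of $Su$ is
$$
(x_k-\mathrm EX_k)\bar u_{j,k}(x_j)+(x_j-\mathrm EX_j)\bar u_{k,j}(x_k).
$$
This term vanishes. Hence $u_{j,k}$ and $u_{k,j}$ are affine with opposite slopes, and the slopes are zero unless the pair is reciprocal.

After subtracting tuples of type (a), all $u_{j,k}$ with $k\ne o$ are constant. The main effect of $X_j$ then shows that $u_{j,o}$, if present, is affine with slope $-\sum_{l:j\in I_l}u_{l,j}$. Subtracting tuples of type (b) leaves an element of $N_0$.

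The listed tuples belong to $N$. They are independent modulo $N_0$ because their nonzero slopes occupy different entries. ∎

### A.2 Preliminary lemmas

**Lemma A.1.** *The space $N$ is finite-dimensional and consists of $C^1$ tuples. Both $\|Ag\|$ and $\|Sg\|_2$ are comparable to $\operatorname{dist}(g,N)$. The spectrum of $T$ other than $1$ lies in a disc of radius less than one. The spectral projection at $1$ is $\Pi$, and $T\Pi=\Pi$. Identity (3.3) holds, and with $U=\sum_{r\ge0}T^r(I-\Pi)$,*
$$
\Gamma=-\Pi B^{-1}R,\qquad \Xi=UB^{-1}R,\qquad \mathcal E(v,\Gamma v)\ge c|v|^2\quad(v\in N). \tag{A.1}
$$

*Proof.* The operator $A$ is nonnegative and is a compact perturbation of the invertible operator $D$. So its kernel is finite-dimensional and it is invertible on $N^\perp$. This gives the norm comparisons.

For $u\in N$,
$$
u_l(y)^\top M_{ll}(y)+\sum_{j\ne l}\int u_j(x)^\top M_{jl}(x,y)\,dx=0 .
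$$
Thus $u_l$ is $C^1$. Differentiate this identity, multiply by $\mu_2c_l^2g_l'(y)$, integrate, and sum over $l$. The result is (3.3).

The operator $T=-B^{-1}L^*$ is compact. From $B+B^*=A+D$ we obtain
$$
\langle g,Ag\rangle-\langle Tg,ATg\rangle=\langle g-Tg,D(g-Tg)\rangle. \tag{A.2}
$$
Applied to complex eigenvectors, this shows that each eigenvalue other than $1$ has modulus less than one.

If $(I-T)g=u\in N$, then $Ag=Bu$. Hence $\langle u,Bu\rangle=0$ and $u=0$. The spectral projection at $1$ therefore has range $N$ and kernel $\operatorname{ran}(I-T)=B^{-1}N^\perp$, so it equals $\Pi$.

The first two identities in (A.1) follow from (3.1), (3.3) and (3.4). Finally, taking $u=\Gamma v$ in (3.1) gives $\mathcal E(v,\Gamma v)=\langle\Gamma v,D\Gamma v\rangle/2$. If this is zero, then $\Gamma v=0$, and (3.1) gives $|v|=0$. Finite dimension completes the proof. ∎

Put $\omega_j(x)=\int_0^1k_j(x,v)\,dv$. Then $1/2\le\omega_j\le2$, and $\omega_j=1$ on $[2h_j,1-2h_j]$.

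**Lemma A.2.** *We have $cI\le\hat D\le CI$ and $\|\hat A\|+\|\hat B\|+\|\hat B^{-1}\|\le C$. Moreover, $\|\hat L-L\|\to0$, $\|\hat T-T\|\to0$, and $\hat B^{-1}g\to B^{-1}g$ for each fixed $g$. For fixed $x\in(0,1)$, $\hat M_{jj}(x)\to M_{jj}(x)$, and $\hat M_{jl}(x,\cdot)\to M_{jl}(x,\cdot)$ in $L_2$.*

*Proof.* Uniformly in the arguments, and entrywise,
$$
\mathrm E\hat M_{jj}=\omega_jM_{jj}+O(h),\qquad \mathrm E\hat M_{jl}=\omega_j\omega_lM_{jl}+O(h),\qquad \operatorname{Var}\hat M_{jl}=O\big((nh^2)^{-1}\big). \tag{A.3}
$$
The summands of $\hat M_{jj}$ have size and variance $O(h^{-1})$, and Lipschitz constant $O(h^{-2})$. Bernstein's inequality on a grid of mesh $n^{-1}$ gives
$$
\sup_x\|\hat M_{jj}(x)-\omega_j(x)M_{jj}(x)\|\to0. \tag{A.4}
$$
Since $\omega_j\to1$ boundedly on $(0,1)$, we have $\hat D^{-1}g\to D^{-1}g$. For the same reason, $\hat L$, $\hat D^{-1}\hat L$ and $\hat D^{-1}\hat L^*$ converge to their population versions in Hilbert–Schmidt norm.

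The remaining operator statements follow from $\hat B^{-1}=\sum_{k<d_0}(-\hat D^{-1}\hat L)^k\hat D^{-1}$. The pointwise statements follow from (A.3) and (A.4). ∎

Define
$$
(\mathcal Kg)_j(x)=\omega_j(x)^{-1}\int_0^1k_j(x,v)g_j(v)\,dv,\qquad \hat Rg=h^{-2}\{\hat y[Sg]-\hat A\mathcal Kg\}.
$$
Almost surely, $\hat y[Su]=0$ for all $u\in N$. For $u\in N_0$ we also have $\mathcal Ku=u$, $\hat Au=0$, $\hat Ru=0$ and $\langle u,\hat y[Y]\rangle=0$.

**Lemma A.3.** *For each $C^1$ tuple $g$, $\hat Rg\to Rg$. Also, $\|\nu\|=O_p(h^2)$ and $h^{-2}(\hat L+\hat L^*)\nu\to0$. Both convergences hold in norm and at each fixed point of $(0,1)$.*

*Proof.* Put $\Delta_l(v,y)=g_l(v)-(\mathcal Kg)_l(y)$, which is $O(h)$ wherever $k_l(y,v)\ne0$. Then $h^2(\hat Rg)_j(x)$ equals
$$
\frac1n\sum_iZ_{ij}k_j(x,X_{ij})\Big\{Z_{ij}^\top\Delta_j(X_{ij},x)+\sum_{l\ne j}Z_{il}^\top\int k_l(y,X_{il})\Delta_l(X_{il},y)\,dy\Big\}.
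$$
Its variance is $O(h/n)=O(h^6)$, uniformly in $x$.

To find its mean, note that $\int k_l(y,v)\Delta_l(v,y)\,dv=0$. For a $C^1$ matrix function $G$, it follows that
$$
\mathcal C_l[G](y):=\int k_l(y,v)G(v)\Delta_l(v,y)\,dv=\int k_l(y,v)\{G(v)-G(y)\}\Delta_l(v,y)\,dv .
$$
This is $O(h^2)$ everywhere. On $[2h_l,1-2h_l]$ it equals $\mu_2h_l^2G'(y)g_l'(y)+o(h^2)$. Both estimates are uniform over families of $G$ with bounded equicontinuous derivatives. The required mean is
$$
\mathcal C_j[M_{jj}](x)+\sum_{l\ne j}\iint k_j(x,w)\,\mathcal C_l[M_{jl}(w,\cdot)](y)\,dy\,dw .
$$
After division by $h^2$, it converges boundedly to $(Rg)_j(x)$ on $(0,1)$. This proves the first claim.

Next, $\mathrm E\|\hat y[\varepsilon]\|^2=O((nh)^{-1})=O(h^4)$, so $\|\nu\|=O_p(h^2)$. For bounded $\psi$, the integral $\int\psi^\top\nu_j$ has the form $n^{-1}\sum_iw_i\varepsilon_i$, with bounded weights that depend only on the design. It is therefore $O_p(n^{-1/2})=o_p(h^2)$.

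This proves that $(L+L^*)\nu=o_p(h^2)$ pointwise. The same holds in norm, because the kernels can be approximated in $L_2$ by finite sums of products of bounded functions. Lemma A.2 allows us to replace $L$ by $\hat L$. ∎

### A.3 Proof of Theorem 1

Choose $\gamma<1$ larger than the moduli of all spectral values of $T$ other than $1$. Since $\|\hat T-T\|\to0$, the spectrum of $\hat T$ lies inside the circles $|z|=\gamma$ and $|z-1|=(1-\gamma)/2$. The resolvents converge uniformly on these circles.

Let $\hat\Pi$ be the spectral projection for the second circle. Contour integration gives, in operator norm,
$$
\hat\Pi\to\Pi,\qquad \|\hat T^r(I-\hat\Pi)\|\le C\gamma^r,\qquad \hat U:=\sum_{r\ge0}\hat T^r(I-\hat\Pi)\to U. \tag{A.5}
$$
The projections $\hat\Pi$ and $\Pi$ have the same rank. Hence $J=\hat\Pi\mathcal K|_N$ is an isomorphism from $N$ onto $\operatorname{ran}\hat\Pi$, and it converges to the inclusion map. Define $\hat\Gamma$ on $N$ by
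$$
\hat TJ=J(I-h^2\hat\Gamma).
$$

For $u\in N$ we have $(I-\hat T)\mathcal Ku=-h^2\hat B^{-1}\hat Ru$. Applying $\hat\Pi$ and $\hat U$ gives
$$
J\hat\Gamma u=-\hat\Pi\hat B^{-1}\hat Ru,\qquad Ju=\mathcal Ku+h^2\hat U\hat B^{-1}\hat Ru .
$$
In particular, $\hat\Gamma=0$ and $J=I$ on $N_0$. By Lemmas A.1–A.3 and finite dimension,
$$
\hat\Gamma\to\Gamma,\qquad Ju=\mathcal Ku+h^2\Xi u+o_p(h^2)|u|\quad\text{uniformly on }N. \tag{A.6}
$$
With (A.1), this proves (ii). It also shows that $\hat\Gamma$ has a bounded inverse on $N/N_0$.

If $\hat Ae=0$, then $\hat Te=e$, so $e=Ju$ with $\hat\Gamma u=0$. Thus $e\in N_0$, which proves uniqueness.

For existence, put $w_n=h^{-2}\hat B^{-1}\{\hat y[Y]-\hat A(\mathcal Kf^*+\nu)\}$. By Lemma A.3, $w_n\to B^{-1}Rf^*$. Hence $b_n:=J^{-1}\hat\Pi w_n\to-\Gamma f^*=0$. Choose $v_n\in N$ such that $v_n\to0$ and $u_0:=b_n-\hat\Gamma v_n\in N_0$. Set
$$
\hat f=\mathcal Kf^*+\nu+h^2\hat Uw_n+Jv_n .
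$$
Then $\hat y[Y]-\hat A\hat f=h^2\hat Bu_0$. The left side is orthogonal to $N_0$, while $\langle u_0,\hat Bu_0\rangle=\langle u_0,\hat Du_0\rangle/2$. So $u_0=0$, and $\hat f$ solves (2.2). We have also obtained the expansion
$$
\hat f=\mathcal K(f^*+v_n)+\nu+h^2\Xi f^*+o_p(h^2),\qquad v_n\in N,\quad v_n\to0. \tag{A.7}
$$
∎

### A.4 Proof of Theorem 2

(i) The map $m\mapsto\Pi f^*$ is linear modulo $N_0$, so it suffices to show that it is nonzero. Take $u\in N\setminus N_0$ and put
$$
g_j(x)=u_j(x)-x^kb_j,\qquad b_j=\Big\{\int_0^1kx^{k-1}M_{jj}(x)\,dx\Big\}^{-1}\int_0^1M_{jj}u_j' .
$$
Then $\int M_{jj}g_j'=0$. All elements of $N$ are affine, so $g^*=g$. The $b_j$ remain bounded as $k\to\infty$. Hence $g\to u$ in norm and $\Pi g\to u\notin N_0$.

(ii) Put $a_n=J^{-1}\hat\Pi(\hat f^{[0]}-\hat f)$ and $v_{n,r}=(I-h^2\hat\Gamma)^ra_n$. Then $a_n\to a$, and by (A.5),
$$
\hat f^{[r]}-\hat f=Jv_{n,r}+O(\gamma^r). \tag{A.8}
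$$
By (A.1) and (A.6), both $I-h^2\hat\Gamma$ and $e^{-h^2\Gamma}$ multiply $|\cdot|$ by a factor between $e^{-Ch^2}$ and $e^{-ch^2}$. They differ by $o_p(h^2)$. Telescoping their powers, and using that $rh^2e^{-crh^2}$ is bounded, we get
$$
ce^{-Crh^2}\le|v_{n,r}|\le Ce^{-crh^2},\qquad \sup_r|v_{n,r}-e^{-rh^2\Gamma}a|\to0. \tag{A.9}
$$
Only the lower bound here uses $a\notin N_0$.

For affine $v$ and large $n$,
$$
(\mathcal Kv-v)_j(x)=h_j\{\beta(x/h_j)-\beta((1-x)/h_j)\}v_j'. \tag{A.10}
$$
Insert this in $\|S\mathcal Kv\|_2^2=\langle\mathcal Kv-v,A(\mathcal Kv-v)\rangle$, which is valid for $v\in N$. The diagonal terms sum to $h^3|v|_\partial^2\{1+o(1)\}$. The other terms are $O(h^4)|v|^2$, because each function in (A.10) has $L_1$ norm $O(h^2)|v|$.

By (A.6) and (A.8), uniformly in $r$,
$$
\|\hat m^{[r]}-\hat m\|_2=h^{3/2}|v_{n,r}|_\partial\{1+o_p(1)\}+O(\gamma^r).
$$
For $r\ge C\log n$ with $C$ large, the last term is uniformly negligible relative to the first. Now (A.9) gives both assertions. ∎

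### A.5 Proof of Theorems 3 and 4

**Lemma A.4.** *Under (C0)–(C4), for all $u\in N$ and $\rho\perp N$,*
$$
\|\hat Au\|\le Ch^{3/2}|u|,\qquad ch^2|u|^2\le\hat q(u)\le Ch^2|u|^2,
$$
$$
\|\hat A\rho\|\ge c\|\rho\|,\qquad c\|\rho\|^2\le\hat q(\rho)\le C\|\rho\|^2 .
$$

*Proof.* We may take $u\perp N_0$. By (A.10), $\|u-\mathcal Ku\|\le Ch^{3/2}|u|$. Also $\hat A\mathcal Ku=-h^2\hat Ru$. These facts give the first bound.

By Lemma A.3 and (3.3), $\hat q(\mathcal Ku)=h^2|u|^2\{1+o_p(1)\}$. Since $\hat q(u-\mathcal Ku)\le Ch^3|u|^2$, the bounds on $\hat q(u)$ follow.

By Lemma A.1, $I-T$ is bounded below on $N^\perp$. By Lemma A.2, so are $I-\hat T=\hat B^{-1}\hat A$ and $\hat A$. Finally, $\|\hat A\rho\|^2\le\|\hat A\|\,\hat q(\rho)$. ∎

*Proof of Theorem 3.* Put $e^{(\ell)}=g^{(\ell)}-\hat f$ and $u^0=f-f^*$. By (A.7), $e^{(0)}=u^0-v_n+o_p(h)$. Hence $\hat q(e^{(0)})\le Ch^2$.

An update with increment $\delta$ lowers $\hat q$ of the error by exactly $\langle\delta,\hat D\delta\rangle$. The Cauchy–Schwarz inequality then gives, for every order of updating,
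$$
\hat q(e^{(\ell)})\le Ch^2,\qquad \|e^{(\ell)}-e^{(0)}\|^2\le C\ell h^2. \tag{A.11}
$$

Fix $j$ with $(u_j^0)'\ne0$. Let $e$ be the error just after the last update of component $j$ up to time $\ell$. Then $e_j=e_j^{(\ell)}$ and $(\hat Ae)_j=0$.

Let $u$ be the orthogonal projection of $e$ on $N$. If $\ell h^2$ is below a small constant, (A.11) gives $|u|\le C$ and $\|u_j'\|\ge c$. By (A.11) and Lemma A.4, $\|e-u\|\le Ch$. So $\rho=e-\mathcal Ku$ also has norm at most $Ch$. The equation $(\hat Ae)_j=0$ reads
$$
\rho_j(x)=h^2\hat M_{jj}(x)^{-1}(\hat Ru)_j(x)-\sum_{l\ne j}\int\hat M_{jj}(x)^{-1}\hat M_{jl}(x,y)\rho_l(y)\,dy .
$$
In the last kernel the factor $\omega_j(x)$ cancels, so (A.3) and (A.4) imply
$$
\int_0^{3h_j}\!\!\int_0^1\big\|\hat M_{jj}(x)^{-1}\hat M_{jl}(x,y)-M_{jj}(0)^{-1}M_{jl}(0,y)\big\|^2dy\,dx=o_p(h).
$$
Thus $\rho_j$ is within $o_p(h^{3/2})$ of a constant in $L_2[0,3h_j]$. This holds uniformly over the orders and times considered.

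The function $\beta$ is not affine on $[0,3]$. By (A.10), $(\mathcal Ku)_j$ is therefore at distance at least $ch^{3/2}$ from the affine functions in $L_2[0,3h_j]$. The same then holds for $e_j^{(\ell)}$. Since all elements of $N$ are affine, $\operatorname{dist}(e^{(\ell)},N)\ge ch^{3/2}$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 4.* For $r\ge1$, the error $e=\tilde f^{[r]}-\hat f$ satisfies $\hat Ae\perp N$. Write $e=u+\rho$ with $u\in N$ and $\rho\perp N$. Then $\hat q(u)=-\langle\hat Au,\rho\rangle$. Lemma A.4 gives $|u|\le Ch^{-1/2}\|\rho\|$, and hence $\|\hat Au\|\le Ch\|\rho\|$. It follows that
$$
\|\hat Ae\|\ge c\|\rho\|,\qquad \hat q(e)=\hat q(\rho)-\hat q(u)\le C\|\hat Ae\|^2 .
$$
The empirical version of (A.2) now yields
$$
\hat q(\hat Te)\le\hat q(e)-c\|\hat B^{-1}\hat Ae\|^2\le(1-c)\hat q(e).
$$
Neither the correction nor the first sweep increases $\hat q$ of the error. Finally, $\|Se\|_2\le C\|\rho\|\le C\|\hat Ae\|\le C\hat q(e)^{1/2}$. ∎

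### A.6 Proof of Theorem 5

With $g_n=f^*+v_n$, (A.7) gives
$$
\hat m-m=S(\mathcal Kg_n-g_n)+O_p(h^2)\quad\text{in }L_2(P_X). \tag{A.12}
$$

(i) For a $C^1$ tuple $g$, the difference $\mathcal Kg-g$ is $O(h)$ on the boundary strips and $o(h)$ elsewhere. For a $C^2$ tuple it is $O(h^2)$ off the strips. Apply this to $f^*$ and to a basis of $N$. These are always $C^1$, and they are $C^2$ under (C0).

(ii) Let $X_1,X_2$ be independent and uniform, and define the $C^1$ function
$$
\phi(x)=1+x+\sum_{k\ge1}2^{-k(1+\eta)}\cos(2^{k+1}\pi x).
$$
Take $Z_1=X_3=\phi(X_2)$ and $Z_2=X_4=\phi(X_1)$. Let $f_1(x)=(x-\frac12)\mathbf e_0$ and $f_2=0$, with Gaussian errors independent of $X$.

Then $M_{11}=M_{22}=\int\phi^2$ and $M_{12}(x,y)=\phi(x)\phi(y)$, so (C1)–(C3) hold. The space $N$ is spanned by $u=(\phi,-\phi)$. Since $\int_0^1\phi'=1$,
$$
f^*=f-\tau u\mathbf e_0,\qquad \tau=\frac{c_1^2}{(c_1^2+c_2^2)\int_0^1(\phi')^2}>0 .
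$$
On $[1/4,3/4]^2$, the first term in (A.12) equals
$$
-\{\tau\mathbf e_0+o_p(1)\}\{\phi(x_2)\psi_1(x_1)-\phi(x_1)\psi_2(x_2)\},
$$
where
$$
\psi_j(x)=-\sum_{k\ge1}2^{-k(1+\eta)}\cos(2^{k+1}\pi x)\int K(t)\{1-\cos(2^{k+1}\pi h_jt)\}\,dt .
$$
On $[1/4,3/4]$ these cosines are orthogonal and have mean zero. Averaging the second factor over $x_2$ therefore gives $\frac32\psi_1(x_1)$. The single term with $2^{k+1}\pi h_1\in[1,2)$ shows that $\|\psi_1\|_{L_2[1/4,3/4]}\ge ch^{1+\eta}$. This dominates the remainder in (A.12). ∎

### A.7 Proof of Theorem 6

Put $g=f(t)$, $g_n=f^*+v_n+v_{n,r}$ and $e=\hat f^{[r]}-\mathcal Kg_n-\nu$. Then $g_n-g\in N$, and $|g_n-g|\to0$ by (A.9). From (A.6)–(A.9) and $\Gamma f^*=0$ we obtain, in norm,
$$
h^{-2}e\to\Xi g,\qquad h^{-2}(\hat f^{[r]}-\hat f^{[r-1]})\to-\Gamma g .
$$
Since $Sg_n=m$, equation (2.3) can be written as
$$
\hat De=h^2\hat Rg_n-(\hat L+\hat L^*)(\nu+e)+\hat L^*(\hat f^{[r]}-\hat f^{[r-1]}).
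$$
Divide by $h^2$ and evaluate at a fixed interior point. Recall that $\hat R$ is linear and vanishes on $N_0$. By Lemmas A.2 and A.3, the right side converges to
$$
Rg-(L+L^*)\Xi g-L^*\Gamma g .
$$
Because $A\Gamma g=0$, we have $-L^*\Gamma g=B\Gamma g$. By (3.4), the limit is $D\Xi g$. Hence $h^{-2}e_j(x_j)\to(\Xi g)_j(x_j)$.

Finally, $g_n-f$ is affine, so
$$
(\mathcal Kg_n-g_n)_j(x_j)=\tfrac12\mu_2h_j^2f_j''(x_j)+o(h^2).
$$
By continuity, $Sg_n=m$ throughout the support of $X$. Summing over $j$ proves the expansion. For $\hat m$, use the same argument with $v_{n,r}$ and the increment of the iterates set to zero. ∎

## APPENDIX B. EFFECT OF ESTIMATING THE PARAMETRIC PART

For model (1.1), LPHK subtract an estimate of $\alpha_1X_1+\alpha_2X_2+\alpha_{12}X_1X_2$ from the response. They then normalize each fitted component by removing an affine function. Their Theorem B.1 states that an error $\delta=\hat\alpha_{12}-\alpha_{12}$ of size $o_p(n^{-1/5})$ changes the normalized components by $o_p(n^{-2/5})$, uniformly on $[0,1]$. This condition is necessary.

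**Theorem B.1.** *Consider (1.1) with independent predictors that have positive $C^1$ densities, and assume (C4). With probability tending to one, the change in the normalized first component has supremum norm at least $c\,n^{-1/5}\|\delta\|_{\mathbb H}$.*

*Proof.* Errors in $\alpha_1$ and $\alpha_2$ change the solution of (2.2) only by constants. By linearity, the remaining change is $-\hat g\delta$, where $\hat g$ solves (2.2) for the scalar responses $X_{i1}X_{i2}$.

For these responses, the formulas of Section 4 give $g^*=(\lambda_2x_1,\lambda_1x_2)/\lambda$. By (A.7) and (A.10), $\hat g_1$ is at distance at least $ch^{3/2}$ from every affine function in $L_2[0,3h_1]$. Its distance from every affine function in the supremum norm is therefore at least $ch$. ∎
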